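# Domains that Transfer Alike Are Alike: Sharp Converse Bounds from the View of Linear Fine-Tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu et al. (2022) control domain transferability by the $(\mathcal G,\mathcal F)$-pseudometric, the largest gap between the fine-tuned source and target losses over a class of feature extractors. This quantity has upper bounds in terms of classical distances, but what a small value says about the two domains was left unexamined. We answer this question for balanced $k$-class classification with linear fine-tuning. For domains with a common input marginal, the pseudometric is equivalent to the total variation distance up to a relabeling of the classes. The worst-case distortion is $\Theta(k^2)$, and two-dimensional features suffice. The same holds for robust extractors with a truncated Wasserstein distance, and for different marginals after centering. With unrestricted fine-tuning no such converse holds. We also show that if every extractor transfers within $\epsilon$ after fine-tuning, then one fixed relabeling transfers every classifier within $O(k^{3/2}\epsilon)$, and that this exponent is optimal. The factor becomes a constant when every source class can be recognized with recall bounded away from one half.

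## 1 Introduction

A common way to reuse a model on a new domain is to freeze its feature extractor and fit a new linear layer. The resulting accuracy is a standard measure of how well the features transfer.

Xu et al. (2022) analyze this procedure through the $(\mathcal G,\mathcal F)$-pseudometric
$$
d_{\mathcal G,\mathcal F}(\mathcal D_S,\mathcal D_T)=\sup_{f\in\mathcal F}\Big|\inf_{g\in\mathcal G}\ell_{\mathcal D_S}(g\circ f)-\inf_{g\in\mathcal G}\ell_{\mathcal D_T}(g\circ f)\Big|,
$$
where $\mathcal F$ is a class of feature extractors and $\mathcal G$ a class of fine-tuning functions, or heads. It bounds the fine-tuned target loss minus the source loss, and it cannot increase when $\mathcal F$ shrinks. This is the basis of their argument that regularization explains transferability.

The two infima allow a different target head for every extractor. Two domains could therefore be close in this pseudometric without any single correspondence between their classes. This paper asks: *If all feature extractors perform alike on two domains, must the domains be alike? How much does fine-tuning gain over one fixed relabeling?*

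For the first question, we show that the answer depends on the heads. It is negative for unrestricted heads and positive for linear ones, because a linear head has convex decision regions and cannot freely reuse a label. For the second, we determine the worst-case gain up to a constant factor.

**Technical contributions.** We consider $k$ classes, the 0-1 loss and linear heads.

- For balanced domains, we prove that the pseudometric is equivalent to an explicit matching distance between the classes, with optimal distortion $\Theta(k^2)$. This covers total variation, truncated Wasserstein distances and distances defined by a hypothesis class (Section 2.2).
- We prove that replacing fine-tuning by a fixed relabeling costs a factor $\Theta(k^{3/2})$ in the worst balanced case, and a constant under a margin condition on the source (Section 2.3).
- We show that norm constraints on an expressive feature class leave the pseudometric unchanged, and we determine how it shrinks under a robustness constraint (Section 3).

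**Related Work.** Xu et al. (2022) bound their pseudometric from above by total variation and Wasserstein distances. Their tightness theorem compares it with the transfer loss on a specially constructed target, whereas our converse holds for every pair of balanced domains. Classical domain distances evaluate the same hypotheses on both domains (Ben-David et al., 2010; Mansour et al., 2009; Mohri & Muñoz Medina, 2012). Mémoli et al. (2025) show that optimal risks are stable under a transport distance between learning problems, which is the direction opposite to ours.

Deducing structure from comparisons of optimal risks goes back to Blackwell (1953) and Le Cam (1964); see van Rooyen & Williamson (2014) for feature learning. We borrow their minimax argument. The closest result we know is by Nasser (2017). In our language, it shows that comparisons with unrestricted relabeling determine exactly the convex hull of the class-conditional distributions. We recover all the classes, with multiplicity and with sharp stability. One step of our proof is a finite case of the weak transport duality of Gozlan et al. (2017), and another is modeled on the return-time identity of Kac (1947).

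## 2 Converse Bounds for Domain Transferability

This section states the main results. The proofs are in Appendix A.

**Notations.** The input space $\mathcal X$ is measurable, the labels are $[k]$ with $k\ge2$, and the feature space is $\mathbb R^D$ for any fixed $D\ge2$. We use the 0-1 loss and write $\mathrm{acc}_S,\mathrm{acc}_T$ for accuracies. The class $\mathcal G$ consists of the linear heads
$$g(z)=\arg\max_a\,(\langle u_a,z\rangle+\beta_a),$$
where ties are broken by an ordering of the labels that is part of $g$. Thus $\mathcal G$ is closed under permutations of the labels, and every region $g^{-1}(a)$ is convex.

We write $\mu(h)=\int h\,d\mu$, and set
$$
P_a=\mathcal D_S(\,\cdot\times\{a\}),\quad Q_a=\mathcal D_T(\,\cdot\times\{a\}),\quad p_a=P_a-\tfrac1k\textstyle\sum_bP_b,\quad q_a=Q_a-\tfrac1k\sum_bQ_b .
$$
A domain is *balanced* if every class has probability $1/k$. Evaluating by mean per-class accuracy amounts to balancing a domain.

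### 2.1 A Toy Example: Why Linear Heads See More

Let $\mu,\mu'$ be distributions on $\mathcal X$. Each $\theta\in[-1,1]^k$ with zero sum defines a balanced domain by
$$
P_a=\frac{\mu+\mu'}{2k}+\theta_a\xi,\qquad \xi=\frac{\mu-\mu'}{2k}. \tag{1}
$$
Take $\mu,\mu'$ with disjoint supports, the source $\theta=(1,1,-1,-1)$ and the target $\theta'=(1,0,0,-1)$. Whatever the features are, the best prediction at a feature value uses a label with coefficient $+1$ or $-1$. Both domains have such labels. With unrestricted heads the pseudometric is therefore zero, although the domains differ.

Now send inputs from $\mu$ to the points $1$ and $3$ of a line, and inputs from $\mu'$ to $2$ and $4$, in equal shares. On the source, a linear head gives each point its own label and has accuracy $1/2$. On the target, a label used at both $1$ and $3$ must also be used at $2$, and the best accuracy is $3/8$. So linear heads detect how many classes of each kind there are.

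### 2.2 Lower Bound of the Pseudometric

We describe a feature class by the tests that it can perform on the input.

**Definition 2.1 (Test Class).** A *test class* $\mathcal H$ is a convex set of measurable functions $\mathcal X\to[0,1]$ that contains $0$ and is closed under $h\mapsto1-h$.

- $\mathcal F_{\mathcal H}$ is the class of randomized extractors $f$ for which $x\mapsto\Pr(f(x)\in B)$ lies in $\mathcal H$ for every Borel set $B$. We abbreviate $d_{\mathcal H}=d_{\mathcal G,\mathcal F_{\mathcal H}}(\mathcal D_S,\mathcal D_T)$.
- An *$\mathcal H$-classifier* is a tuple $(h_1,\dots,h_k)$ with $\sum_ah_a=1$ all of whose subset sums lie in $\mathcal H$.
- For a signed measure $\mu$ of total mass zero, $\|\mu\|_{\mathcal H}=\sup_{h\in\mathcal H}\mu(h)$. This is a seminorm.

We use the subscript "all" when $\mathcal H$ contains all measurable tests. The seminorm is then total variation. If $\mathcal H$ is generated by a class of binary hypotheses, it is the usual divergence of that class, up to normalization. Lipschitz tests and deterministic networks are treated in Section 3.

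**Definition 2.2 (Distances up to Relabeling).** With $\sigma$ ranging over permutations of $[k]$ and $h$ over $\mathcal H$-classifiers, let
$$
\rho_{\mathcal H}=\min_\sigma\sup_h\Big|\sum_a(P_a-Q_{\sigma(a)})(h_a)\Big|.
$$
For balanced domains, let
$$
\Delta_{\mathcal H}=\min_\sigma\sum_a\|p_a-q_{\sigma(a)}\|_{\mathcal H}.
$$

The quantity $\rho_{\mathcal H}$ is the worst change in accuracy when all classifiers are transferred by one relabeling. It is the discrepancy of Mohri & Muñoz Medina (2012), minimized over label names. When the input marginals agree, $\Delta_{\rm all}$ is the total variation distance between $\mathcal D_S$ and the best relabeling of $\mathcal D_T$.

**Proposition 2.3.** *Let $\mathcal G'$ be any class of heads closed under permutations of the labels, and let $\mathcal F\subseteq\mathcal F_{\mathcal H}$. Then $d_{\mathcal G',\mathcal F}\le\rho_{\mathcal H}$. For balanced domains, $\rho_{\mathcal H}\le\Delta_{\mathcal H}$.*

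Our first theorem reverses this chain of inequalities.

**Theorem 2.4.** *For every test class and every pair of balanced domains,*
$$
\frac{\Delta_{\mathcal H}}{16k^2}\le d_{\mathcal H}\le\Delta_{\mathcal H}.
$$

**Interpretation:** The theorem identifies the zero set of the pseudometric. We have $d_{\rm all}=0$ exactly when, for some $\sigma$, the measure $P_a-Q_{\sigma(a)}$ does not depend on $a$. Given the input marginal, linear fine-tuning accuracies thus determine a balanced domain up to the names of its classes. The stability constant does not depend on the input space, the test class or the feature dimension, and the classes need not be separated.

Balance cannot be omitted. If the labels are independent of the inputs, with probabilities $(\frac12,\frac12,0)$ and $(\frac12,\frac14,\frac14)$, then every extractor has fine-tuned accuracy $1/2$ on both domains.

The dependence on $k$ is optimal for every nontrivial test class.

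**Theorem 2.5.** *If $\mathcal H$ contains a nonconstant function, then for every $k\ge2$ there are balanced domains with a common input marginal such that $\Delta_{\mathcal H}>0$ and $d_{\mathcal H}\le\pi^2\Delta_{\mathcal H}/k^2$.*

### 2.3 Fine-Tuning versus a Fixed Relabeling

Theorem 2.4 gives $\rho_{\mathcal H}\le16k^2d_{\mathcal H}$. For unconstrained extractors the true exponent is smaller.

**Theorem 2.6.** *For every pair of balanced domains, $d_{\rm all}\le\rho_{\rm all}\le91\,k^{3/2}d_{\rm all}$.*

**Theorem 2.7.** *There is an absolute constant $c>0$ with the following property. If $k\ge48$ and $\mathcal X$ carries four mutually singular distributions, then there are balanced domains with a common input marginal such that $\rho_{\rm all}>0$ and $\rho_{\rm all}\ge c\,k^{3/2}d_{\rm all}$.*

**Interpretation:** Choosing a head separately for each extractor can reduce the worst accuracy gap by a factor of order $k^{3/2}$, and no more. The examples have heavily overlapping classes. The next result shows that overlap is needed.

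**Theorem 2.8.** *Let the domains be arbitrary, and let $m$ be the largest class probability in either of them. Suppose that for some $\gamma>0$ an $\mathcal H$-classifier $h^*$ satisfies $P_a(h_a^*)-P_b(h_a^*)\ge\gamma m$ for all $a\ne b$. Then*
$$
d_{\mathcal H}\le\rho_{\mathcal H}\le(1+8/\gamma)\,d_{\mathcal H}.
$$

**Interpretation:** For balanced domains, the hypothesis holds if some model in the class has source recall at least $(1+\gamma)/2$ on every label. The target need not be learnable. Recall $90\%$ gives the factor $11$, for any number of classes.

## 3 When Does Regularization Shrink the Pseudometric?

We now let $\mathcal X$ be a Euclidean space and compare two kinds of constraint on the feature extractor.

**Norm constraints.** Call a class $\mathcal F$ of deterministic extractors *expressive up to scale* if the following holds. For every measurable $f$ with finite range, every distribution $\mu$ and every $\eta>0$, there are $s>0$ and $f'\in\mathcal F$ with $\mu(f'\ne sf)\le\eta$.

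**Proposition 3.1.** *If the input marginals have no atoms and $\mathcal F$ is expressive up to scale, then $d_{\mathcal G,\mathcal F}=d_{\rm all}$. For every $c>0$, this applies to the ReLU networks with two hidden layers of arbitrary width whose parameter norm, supremum norm and Lipschitz constant are all at most $c$.*

The results of Section 2 therefore hold for these networks at every regularization strength. Narrowing the features also has limited effect. Under the condition of Theorem 2.8, two features already give a pseudometric within a factor $1+8/\gamma$ of the largest one over all feature classes and all permutation-closed head classes.

**Robustness constraints.** Let $\mathcal H_L$ be the class of $L$-Lipschitz tests. Then $f\in\mathcal F_{\mathcal H_L}$ means that the laws of $f(x)$ and $f(x')$ are within $L\|x-x'\|$ in total variation. An attack of radius $r$ then lowers the expected accuracy by at most $Lr$, whatever the head. Gaussian input noise, as in randomized smoothing (Cohen et al., 2019), produces extractors of this kind. Theorem 2.4 and Kantorovich–Rubinstein duality give the following.

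**Corollary 3.2.** *Let $W_L$ be the Wasserstein distance for the cost $\min\{1,L\|x-x'\|\}$. For balanced domains with a common input marginal,*
$$
\frac{w(L)}{16k^2}\le d_{\mathcal H_L}\le w(L),\qquad w(L)=\min_\sigma\frac1k\sum_aW_L(kP_a,kQ_{\sigma(a)}).
$$

A linear head can undo a norm constraint by rescaling, but it cannot undo this kind of robustness. The pseudometric tends to zero with $L$, and the corollary gives its order for each fixed pair of domains.

## 4 Conclusions

For balanced classification, we have identified the $(\mathcal G,\mathcal F)$-pseudometric of linear fine-tuning with a distance between domains up to relabeling. The optimal exponents are $2$ for distributions and $3/2$ for accuracies. These results concern population accuracy and heads of unbounded norm, and they do not contradict the observation that regularization helps particular trained models. We do not know whether Theorems 2.4 and 2.6 hold for one-dimensional features.

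# Appendix

## A Proofs

Throughout, $\epsilon=d_{\mathcal H}$, and $(Tq)_a=\sum_bT_{ab}q_b$ for a matrix $T$. We use three standard facts.

- **Minimax.** If a nonempty convex set $K\subset\mathbb R^n$ satisfies $\min_iu_i\le\epsilon$ for all $u\in K$, then some probability vector $\lambda$ satisfies $\langle\lambda,u\rangle\le\epsilon$ on $K$. This follows by separating $K$ from $(\epsilon,\infty)^n$.
- **Birkhoff's theorem.** A doubly stochastic matrix is a convex combination of permutation matrices.
- **Assignment duality.** Given linear functionals $v_1,\dots,v_k$ and points $q_1,\dots,q_k$, there are a permutation $\sigma$ and numbers $\alpha_a,\beta_b$ with $v_a(q_b)\le\alpha_a+\beta_b$, where equality holds for $b=\sigma(a)$.

In the last setting, $v_a$ is a subgradient at $q_{\sigma(a)}$ of the convex function $\phi=\max_a(v_a-\alpha_a)$. Hence, for any points $p_a$,
$$
\sum_av_a(p_a-q_{\sigma(a)})\le\sum_a\phi(p_a)-\sum_b\phi(q_b). \tag{2}
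$$

**Proof of Proposition 2.3.** A model $g\circ f$ defines the $\mathcal H$-classifier $h_a(x)=\Pr(g(f(x))=a)$, and
$$
\mathrm{acc}_S(g\circ f)=\sum_aP_a(h_a)=\frac1k+\sum_ap_a(h_a),\qquad
\mathrm{acc}_T(\sigma\circ g\circ f)=\sum_aQ_{\sigma(a)}(h_a)=\frac1k+\sum_aq_{\sigma(a)}(h_a).
$$
The map $g\mapsto\sigma\circ g$ is a bijection of $\mathcal G'$, which gives the first claim. For balanced domains, each $p_a$ and $q_b$ has mass zero, so $|(p_a-q_b)(h_a)|\le\|p_a-q_b\|_{\mathcal H}$. This gives the second. ∎

### A.1 The Bound $\Delta_{\mathcal H}\le16k^2d_{\mathcal H}$

Let the domains be balanced. Let $E$ be the span of all $p_a$ and $q_b$, modulo the vectors of seminorm zero. It is a finite-dimensional normed space, and $\sum_ap_a=\sum_bq_b=0$.

We first show that a random target head can imitate any source head.

**Lemma A.1.** *For every $g_0\in\mathcal G$ and every finite set $Z\subset\mathbb R^D$, there are a random head $g\in\mathcal G$ and a vector $\nu\in E$ such that*
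$$\|p_{g_0(z)}-\mathbb E\,q_{g(z)}-\nu\|\le\epsilon\quad\text{for all }z\in Z.$$

*Proof.* Fix $z_0\in Z$. For $z\in Z$ and $h\in\mathcal H$, let $f_{z,h}(x)$ equal $z$ with probability $h(x)$ and $z_0$ otherwise. With $R_z^g=p_{g_0(z)}-q_{g(z)}$, we have
$$
\mathrm{acc}_S(g_0\circ f_{z,h})-\mathrm{acc}_T(g\circ f_{z,h})=(R^g_z-R^g_{z_0})(h).
$$
Every finite mixture of these extractors lies in $\mathcal F_{\mathcal H}$, and heads induce only finitely many labelings of $Z$. So for each mixture, some labeling makes the accuracy difference at most $\epsilon$. By minimax, one random $g$ satisfies $\mathbb E(R^g_z-R^g_{z_0})(h)\le\epsilon$ for all $z$ and $h$. Take $\nu=\mathbb ER^g_{z_0}$. ∎

The next lemma uses the convexity of decision regions. It places features so that a target label which imitates several source labels must also take part in imitating a prescribed label $c$.

**Lemma A.2.** *For every $c\in[k]$ there are row-stochastic $k\times k$ matrices $X,Y$ and a vector $\nu\in E$ such that*

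1. $\|p_a-(Xq)_a-\nu\|\le\epsilon$ *for all $a$;*
2. $\|p_c-(Yq)_a-\nu\|\le\epsilon$ *for all $a$;*
3. $\sum_a(X_{ab}-Y_{ab})_+\le1$ *for all $b$.*

*Proof.* We work in a coordinate plane with coordinates $(s,t)$. Let $L_a(s)=2as-a^2$. For $s\in[a,a+\frac14]$ and $b\ne a$,
$$L_a(s)-L_b(s)=(s-b)^2-(s-a)^2>0 .$$
For $a\ne c$ and $j\in[2k]$, put
$$s_{aj}=a+\frac j{8k},\qquad z_{aj}=(s_{aj},L_a(s_{aj})),\qquad z_{aj}^+=z_{aj}+(0,\eta).$$
For $b\neq a$, every point $z_{bi}$ lies strictly above the line $t=L_a(s)$. For $1<j<2k$, the point $z_{aj}$ is the midpoint of its two neighbors on that line. We can therefore fix $\eta>0$ so small that
$$
z_{aj}^+\in\mathrm{conv}\{z_{a,j-1},z_{a,j+1},z_{bi}\}\quad\text{for all }b\ne a,\ i\in[2k],\ 1<j<2k. \tag{3}
$$

For a convex set $C$, let $x_a(C)$ and $y_a(C)$ be the fractions of indices $j$ with $z_{aj}\in C$ and with $z_{aj}^+\in C$. We claim that
$$
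\sum_{a\ne c}(x_a(C)-y_a(C))_+\le1. \tag{4}
$$
This is clear if $x_a(C)>0$ for at most one $a$. Otherwise, for every $a$ the set $C$ contains some $z_{bi}$ with $b\ne a$. The indices $j$ with $z_{aj}\in C$ form an interval, and by (3) all of them except possibly its two endpoints satisfy $z^+_{aj}\in C$. Thus $x_a(C)-y_a(C)\le1/k$, which proves (4).

Let $g_0$ give the score $L_a(s)$ to each label $a\ne c$ and the score $t-\eta/2$ to $c$. Then $g_0(z_{aj})=a$ and $g_0(z_{aj}^+)=c$. Apply Lemma A.1 to all these points, and for $a\ne c$ set
$$X_{ab}=\mathbb E\,x_a(g^{-1}(b)),\qquad Y_{ab}=\mathbb E\,y_a(g^{-1}(b)).$$
Averaging over $j$ gives properties 1 and 2 for these rows. Property 3 follows from (4) and Jensen's inequality. Finally, let row $c$ of both $X$ and $Y$ be a copy of one of the rows of $Y$ already defined. ∎

We now choose $c$ so that the mass shared by $X$ and $Y$ costs only $O(\epsilon)$.

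**Lemma A.3.** *Every convex $1$-Lipschitz function $\phi:E\to\mathbb R$ satisfies*
$$\Big|\sum_a\phi(p_a)-\sum_b\phi(q_b)\Big|\le\delta:=8k\epsilon.$$

*Proof.* For a linear functional $v$ of norm at most $1$, let $m_S(v)=\max_av(p_a)$ and $m_T(v)=\max_bv(q_b)$. Apply Lemma A.2 with $c$ attaining $m_S(v)$, and put $t_b=m_T(v)-v(q_b)\ge0$. Properties 1 and 2 give
$$
\sum_b(X_{ab}-Y_{ab})t_b=v\big((Yq)_a-(Xq)_a\big)\ge m_S(v)-v(p_a)-2\epsilon .
$$
Sum over $a$. By property 3, the left side becomes at most $\sum_bt_b=k\,m_T(v)$. The right side becomes $k\,m_S(v)-2k\epsilon$. Exchanging the domains, we conclude that
$$
|m_S(v)-m_T(v)|\le2\epsilon. \tag{5}
$$
For *any* choice of $c$, property 1 gives $m_S(v)\le m_T(v)+v(\nu)+\epsilon$. Hence $-v(\nu)\le3\epsilon$ for all $v$, that is, $\|\nu\|\le3\epsilon$.

Now apply Lemma A.2 with $c$ maximizing $\phi(p_c)$. If $w$ is a subgradient of $\phi$ at $q_b$, then (5) gives
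$$\phi(p_c)\ge\phi(q_b)+m_S(w)-w(q_b)\ge\phi(q_b)-2\epsilon.$$
Let $v$ be a subgradient at $p_c$, and define the nonnegative convex function
$$\psi(u)=\phi(u)-\phi(p_c)-v(u-p_c).$$
We have just shown that $\psi(q_b)\le v(p_c-q_b)+2\epsilon$. So by property 2,
$$\sum_bY_{ab}\psi(q_b)\le v(\nu)+3\epsilon .$$
By property 1 and $\|\nu\|\le3\epsilon$,
$$\psi(p_a)-\psi((Xq)_a)\le\|p_a-(Xq)_a\|-v\big(p_a-(Xq)_a\big)\le5\epsilon-v(\nu).$$
Jensen's inequality and $X_{ab}\le(X_{ab}-Y_{ab})_++Y_{ab}$ now yield
$$\psi(p_a)\le\sum_b(X_{ab}-Y_{ab})_+\psi(q_b)+8\epsilon .$$
Summing and using property 3, we get $\sum_a\psi(p_a)\le\sum_b\psi(q_b)+8k\epsilon$. The affine parts of the two sums are equal. Exchanging the domains completes the proof. ∎

The following step is the finite case of weak transport duality (Gozlan et al., 2017).

**Lemma A.4.** *There are doubly stochastic matrices $T,T'$ with $\sum_a\|p_a-(Tq)_a\|\le\delta$ and $\sum_b\|q_b-(T'p)_b\|\le\delta$.*

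*Proof.* By the minimax theorem for bilinear functions on compact convex sets,
$$
\min_T\sum_a\|p_a-(Tq)_a\|=\max_{\|v_a\|\le1}\min_T\sum_av_a\big(p_a-(Tq)_a\big).
$$
Given the $v_a$, take for $T$ the permutation matrix from (2). The function $\phi$ there is $1$-Lipschitz, so Lemma A.3 bounds the sum by $\delta$. The second claim is symmetric. ∎

**Proof of Theorem 2.4.** The upper bound is Proposition 2.3. For the lower bound, fix $a$ and set
$$\phi(u)=\|u-p_a\|,\qquad J_i=\sum_bT_{ib}\phi(q_b)-\phi(p_i).$$
Jensen's inequality gives $J_i\ge-\|p_i-(Tq)_i\|$. Since $T$ is doubly stochastic, Lemma A.3 gives $\sum_iJ_i\le\delta$. Therefore
$$\sum_bT_{ab}\|p_a-q_b\|=J_a\le\delta+\sum_{i\ne a}\|p_i-(Tq)_i\|\le2\delta.$$
Summing over $a$ and applying Birkhoff's theorem gives $\Delta_{\mathcal H}\le2k\delta=16k^2\epsilon$. ∎

### A.2 Tightness of the Exponent $2$

**Proof of Theorem 2.5.** Choose point masses $\mu,\mu'$ that $\mathcal H$ distinguishes, so that $\|\xi\|>0$. Use the family (1) with
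$$\theta_a=\cos\frac{2a\pi}k,\qquad\theta'_b=\cos\frac{(2b+1)\pi}k,$$
where indices are taken modulo $k$. Both vectors have zero sum, and
$$\tfrac12(\theta'_{a-1}+\theta'_a)=\theta_a\cos\tfrac\pi k,\qquad\tfrac12(\theta_b+\theta_{b+1})=\theta'_b\cos\tfrac\pi k .$$
Transfer a model $h$ from either domain to the other by the better of the two corresponding cyclic relabelings. Its accuracy falls by at most $(1-\cos\frac\pi k)\sum_a|\xi(h_a)|$. Grouping the terms by sign gives $\sum_a|\xi(h_a)|\le2\|\xi\|$. Hence $d_{\mathcal H}\le\pi^2\|\xi\|/k^2$.

Next, write $\theta_a=\cos\alpha$ and $\theta'_b=\cos\beta$ with $\alpha,\beta\in[0,\pi]$. Here $\alpha$ is an even and $\beta$ an odd multiple of $\pi/k$, so $\sin\frac{|\alpha-\beta|}2\ge\sin\frac{\pi}{2k}\ge\frac1k$. By concavity of the sine,
$$
|\theta_a-\theta'_b|=2\sin\tfrac{\alpha+\beta}2\sin\tfrac{|\alpha-\beta|}2\ge\frac{\sin\alpha+\sin\beta}k\ge\frac{\sin^2\alpha+\sin^2\beta}k .
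$$
Over any matching, the right side sums to $\frac1k\sum_{j=0}^{2k-1}\sin^2\frac{j\pi}k=1$. Thus $\Delta_{\mathcal H}\ge\|\xi\|$. ∎

### A.3 The Bound $\rho_{\rm all}\le91k^{3/2}d_{\rm all}$

**Proof of Theorem 2.6.** Identify measures with their densities with respect to a common dominating measure, so that $\|\mu\|=\frac12\int|\mu|$. Let $V$ be the disjoint union of the source and target labels. For $u\in V$, let $w_u$ be the corresponding density $p_a$ or $q_b$. With $T,T'$ from Lemma A.4, define
$$
M=\begin{pmatrix}0&T\\T'&0\end{pmatrix},\qquad e(x)=\sum_{u\in V}|w_u(x)-(Mw)_u(x)|,\qquad e_0=\int e\le4\delta .
$$
The matrix $M$ is doubly stochastic. For nonempty $S\subseteq V$, let $I_S(x)$ be the smallest interval containing $\{w_u(x):u\in S\}$. Put
$$\omega(S)=\int|I_S(x)|,\qquad\partial S=\sum_{u\in S,\,v\notin S}M_{uv}.$$

*Step 1: a partition into nearly closed parts.* Fix $S$ and $x$, and let $\phi$ be the distance to $I_S(x)$. The numbers $J_u=\sum_vM_{uv}\phi(w_v)-\phi(w_u)$ sum to zero, and $J_u\ge-|w_u-(Mw)_u|$ by convexity. Hence $\sum_{u\in S}J_u\le e(x)$. Integrating over $x$ gives
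$$
\sum_{u\in S,\,v\notin S}M_{uv}\big(\omega(S\cup\{v\})-\omega(S)\big)\le e_0 .
$$
So if $\partial S\ge\frac12$, some $v\notin S$ satisfies $\omega(S\cup\{v\})\le\omega(S)+2e_0$.

Start from the partition into singletons. While some part $S$ has $\partial S\ge\frac12$, merge it with the part $S'$ containing such a $v$. The intervals of $S\cup\{v\}$ and $S'$ intersect for every $x$, so
$$\omega(S\cup S')\le\omega(S)+\omega(S')+2e_0.$$
After fewer than $2k$ merges, we reach a partition with
$$
\partial S<\tfrac12\ \text{ for every part},\qquad\sum_S\omega(S)\le4ke_0. \tag{6}
$$

*Step 2: a random matching inside the parts.* Let a part consist of source labels $A$ and target labels $B$. Write $T(A',B')$ for the sum of the entries of $T$ in $A'\times B'$. By (6), $|A|-\frac12<T(A,B)\le|B|$. The same argument applies to $T'$, so $|A|=|B|=:n$.

For $A'\subseteq A$ and $B'\subseteq B$, let $j=|A'|+|B'|-n$. Deleting rows and columns gives $T(A',B')\ge j-\frac12$. Since $j$ is an integer and $T\ge0$, it follows that $2T(A',B')\ge j$. This is the max-flow min-cut condition for a doubly stochastic matrix on $A\times B$ with entries at most $2T_{ab}$. By Birkhoff's theorem, there is a random permutation $\sigma$ that matches labels only within parts and satisfies $\Pr(\sigma(a)=b)\le2T_{ab}$.

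*Step 3: a quadratic estimate.* Fix $x$ and a part $S$, and let $t_0$ be the midpoint of $I_S(x)$. Let $\phi$ be the continuously differentiable convex function that equals $(t-t_0)^2$ on $I_S(x)$ and is affine on either side. Then $|\phi'|\le|I_S(x)|$. The expression $\phi(t)-\phi(s)-\phi'(s)(t-s)$ is nonnegative, and it equals $(t-s)^2$ for $s,t\in I_S(x)$. Therefore
$$
\begin{aligned}
\sum_{u,v\in S}M_{uv}(w_u-w_v)^2&\le\sum_{u,v\in V}M_{uv}\big[\phi(w_v)-\phi(w_u)-\phi'(w_u)(w_v-w_u)\big]\\
&=\sum_{u\in V}\phi'(w_u)\big(w_u-(Mw)_u\big)\le|I_S(x)|\,e(x).
\end{aligned}
$$
Together with Step 2, this gives
$$\mathbb E\max_a|p_a(x)-q_{\sigma(a)}(x)|\le\Big(\mathbb E\sum_a|p_a(x)-q_{\sigma(a)}(x)|^2\Big)^{1/2}\le\Big(2e(x)\sum_S|I_S(x)|\Big)^{1/2}.$$
Under $\sigma$, the accuracy of any classifier changes by at most $\int\max_a|p_a-q_{\sigma(a)}|$. By Cauchy–Schwarz and (6),
$$\rho_{\rm all}\le\sqrt{8k}\,e_0\le32\sqrt8\,k^{3/2}\epsilon\le91k^{3/2}\epsilon. \qquad ∎$$

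### A.4 Tightness of the Exponent $3/2$

We construct two lists of points on a pair of combs in the plane. Convex functions can barely distinguish the lists, but every matching must cross from one comb to the other.

**Lemma A.5.** *Let $r\ge2$ be an integer and $R=2r^2$. There are two lists $(u_a)$ and $(u'_a)$ in $[-R,R]^2$, of the same length $n\le6r^2$ and with the same sum, and a set $C\subset[-R,R]^2$ with the following properties.*

1. *If $\phi$ is convex and $\Lambda$-Lipschitz in each coordinate on $[-R,R]^2$, then $|\sum_a\phi(u_a)-\sum_a\phi(u'_a)|\le10\Lambda$.*
2. *Every listed point has $\ell_\infty$ distance at most $1$ or at least $r$ from $C$. The second list has one more point of the first kind than the first list.*

*Proof.* For $j=0,\dots,r-1$, consider the path with five legs
$$s=(0,r)\to(2jr,r)\to(2jr,0)\to((2j+1)r,0)\to((2j+1)r,-r)\to t=(2r^2,-r).$$
Regard the third leg as one step, and divide the other legs into unit steps. There are $6r^2-2r$ distinct steps. For a step $y\to y'$, let $\theta$ be the fraction of the paths that use it.

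The first list consists of $t$ and the point $y$ of each step. The second consists of $s$ and the point $y+\theta(y'-y)$ of each step. Averaging over the paths gives $\phi(t)-\phi(s)=\sum_{\rm steps}\theta(\phi(y')-\phi(y))$. Hence
$$
\sum_a\phi(u_a)-\sum_a\phi(u_a')=\sum_{\rm steps}\big[(1-\theta)\phi(y)+\theta\phi(y')-\phi(y+\theta(y'-y))\big].
$$
This vanishes for linear $\phi$, so the lists have the same sum.

For convex $\phi$, each term is nonnegative and at most $\theta|y'-y|$ times the increase of the slope of $\phi$ within the step. Steps on a common line have disjoint interiors, so their slope increases add up to at most $2\Lambda$. We have $\theta|y'-y|\le1$ on the three horizontal lines, and $\theta|y'-y|=1/r$ on the $2r$ vertical lines. The total is at most $2\Lambda(3+2)$, which proves property 1.

Let $C$ be the union of the first two legs of all paths. The last two legs of every path are at distance at least $r$ from $C$. Each step in the first three legs contributes to each list one point within distance $1$ of $C$. Finally, $s\in C$, while $t$ is at distance at least $r$. This proves property 2. ∎

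**Proof of Theorem 2.7.** Apply Lemma A.5 with $r=\lfloor\sqrt{k/12}\rfloor$, so that $n\le k/2$. Extend both lists to length $k$ by the same copies of the four corners $(\pm3R,\pm3R)$, using each corner at least $N=\lfloor k/8\rfloor$ times. Both properties are preserved, since the added terms cancel and the corners are far from $C$.

Let $\mu_1^\pm,\mu_2^\pm$ be mutually singular distributions, let $\kappa=1/(12kR)$, and define
$$P_a=\frac1{4k}\sum_{i=1}^2(\mu_i^++\mu_i^-)+\kappa\sum_{i=1}^2u_{a,i}(\mu_i^+-\mu_i^-).$$
Define $Q_a$ in the same way from $u'_a$. These are balanced domains with a common input marginal. A classifier $h$ has source accuracy $\frac1k+\kappa\sum_a\langle v_a,u_a\rangle$, where
$$v_{a,i}=(\mu_i^+-\mu_i^-)(h_a),\qquad\sum_a\|v_a\|_1\le4.$$
The same formula holds for the target.

We first bound $d_{\rm all}$. Apply assignment duality to the $v_a$ and the $u'_b$, obtaining $\sigma$ and $\phi$. Each corner $y$ occurs at least $N$ times, so $\phi$ has a subgradient $w_y$ at $y$ with $\|w_y\|_1\le4/N$. Let $w$ be any subgradient at a point $x\in[-R,R]^2$, and choose the corner $y$ whose signs agree with those of $w$. By monotonicity of subgradients,
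$$2R\|w\|_1\le\langle w,y-x\rangle\le\langle w_y,y-x\rangle\le16R/N .$$
So property 1 applies with $\Lambda=8/N$. By (2), the model relabeled by $\sigma$ loses at most $80\kappa/N$ in accuracy on the target. The argument is symmetric in the domains, and therefore $d_{\rm all}\le80\kappa/N$.

Now fix any permutation $\sigma$. The vectors $u_a-u'_{\sigma(a)}$ sum to zero, and by property 2 one of them has a coordinate of modulus at least $r-1$. Consider the classifier that predicts, on inputs from $\mu_i^+$, a label maximizing the $i$-th coordinate of these vectors, and on inputs from $\mu_i^-$ a label minimizing it. Its accuracy gap is $\kappa$ times the sum of the ranges of the two coordinates. Hence $\rho_{\rm all}\ge\kappa(r-1)>0$, and
$$\rho_{\rm all}\ge\frac{N(r-1)}{80}\,d_{\rm all}\ge c\,k^{3/2}d_{\rm all}. \qquad ∎$$

### A.5 Sources with a Margin

**Proof of Theorem 2.8.** Fix points $z_1,\dots,z_k$ that some head labels $1,\dots,k$. An $\mathcal H$-classifier $h$ defines an extractor in $\mathcal F_{\mathcal H}$ that outputs $z_a$ with probability $h_a(x)$. Applying minimax in each direction gives row-stochastic matrices $T,T'$ such that, for all $h$,
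$$
\sum_a\big(P_a-(TQ)_a\big)(h_a)\le\epsilon,\qquad\sum_b\big(Q_b-(T'P)_b\big)(h_b)\le\epsilon. \tag{7}
$$
Use $h^*$ in the first inequality. In the second, use $h_b=\sum_aT_{ab}h_a^*$, which is an $\mathcal H$-classifier by convexity. Adding the two gives
$$2\epsilon\ge\sum_{a,b}(TT')_{ab}(P_a-P_b)(h_a^*)\ge\gamma ms,\qquad s:=k-\operatorname{tr}(TT').$$

The matrix with entries $T_{ab}T'_{ba}$ has row and column sums at most $1$. It is therefore dominated entrywise by a doubly stochastic matrix $U$. Since $t^2\ge2t-1$,
$$\sum_{a,b}U_{ab}T_{ab}\ge\sum_{a,b}T'_{ba}T_{ab}^2\ge2\operatorname{tr}(TT')-k=k-2s,$$
and likewise $\sum_{a,b}U_{ab}T'_{ba}\ge k-2s$. By Birkhoff's theorem, some $\sigma$ satisfies
$$\sum_a(1-T_{a\sigma(a)})+\sum_a(1-T'_{\sigma(a)a})\le4s.$$
Since $0\le Q_b(h_a)\le m$, the first inequality of (7) now gives
$$\sum_a(P_a-Q_{\sigma(a)})(h_a)\le\epsilon+m\sum_a(1-T_{a\sigma(a)})\le\epsilon+4ms\le(1+8/\gamma)\epsilon.$$
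The second inequality of (7), applied to $h$ relabeled by $\sigma$, bounds the negative of this sum in the same way. ∎

### A.6 Deterministic Networks

**Proof of Proposition 3.1.** Clearly $d_{\mathcal G,\mathcal F}\le d_{\rm all}$. For the converse, fix a randomized extractor $f$ and $\eta>0$. Let $\lambda$ be the average of the two input marginals. The densities of all $P_a$ and $Q_b$ with respect to $\lambda$ lie in $[0,2]$. Partition $\mathcal X$ into finitely many cells on which each density varies by at most $\eta$.

For a cell $C$ of positive measure, let $\nu_C$ be the law of $f(x)$ when $x$ is drawn from $\lambda$ conditioned on $C$. Decision regions are intersections of at most $k-1$ halfspaces, so they form a class of finite VC dimension. By uniform convergence (Vapnik & Chervonenkis, 1971), some finitely supported distribution agrees with $\nu_C$ within $\eta$ on all of them. Since $\lambda$ has no atoms, there is a deterministic $\tilde f$ of finite range that has this distribution on each cell.

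Replacing $f$ by $\tilde f$ changes the contribution of one label and one cell to the accuracy by at most $3\eta\lambda(C)$. So the accuracy of every head changes by at most $3k\eta$ on both domains. Now choose $f'\in\mathcal F$ and $s>0$ with $\lambda(f'\ne s\tilde f)\le\eta$. Rescaling features does not affect fine-tuned accuracies, and the exceptional set changes them by at most $2\eta$. Letting $\eta\to0$ proves the equality.

It remains to treat ReLU networks. Let $f$ have finite range and let $\mu$ be a distribution. By regularity of $\mu$, there are finitely many disjoint closed boxes $B_i$ and values $z_i$ such that $\bigcup_i\{x\in B_i:f(x)=z_i\}$ has measure at least $1-\eta$. For a box $\prod_l[\alpha_l,\beta_l]$ in this family and large $K$, the function
$$\Big(1-K\sum_l\big[(\alpha_l-x_l)_++(x_l-\beta_l)_+\big]\Big)_+$$
equals $1$ on that box and $0$ on the others. A linear combination of these functions is a bounded Lipschitz network with two hidden layers that equals $z_i$ on $B_i$. Multiply the weights of layer $j$ by $t$ and its biases by $t^j$. This multiplies the output by $t^3$, and all three constrained quantities tend to zero as $t\to0$. ∎
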